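# A short proof of the oracle property for integrating heterogeneous and uncertain external summary information

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhai and Han (2024) showed that their doubly penalized constrained maximum likelihood (dPCML) estimator consistently selects the compatible external information and is asymptotically normal. We give a short, self-contained proof in their setting: a correctly specified internal model of fixed dimension, and external samples comparable in size to the internal one. Our regularity and tuning conditions are implied by theirs. The empirical likelihood enters only through two elementary inequalities, so the proof needs no saddle-point representation, no analysis of an optimal Lagrange multiplier and no functional central limit theorem. A second moment for the constraint function suffices. The limiting covariance is obtained in sandwich form. It equals the matrix of Zhai and Han exactly when the usual information equality, implicit in their formula, holds.

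**Keywords and phrases:** Adaptive Lasso, constrained maximum likelihood, data integration, empirical likelihood, oracle property.

**Contents:** 1. Introduction; 2. Method; 3. Proofs; 4. Discussion; References.

## 1. Introduction

Coefficients published by external studies can sharpen a regression fitted to individual-level data from an internal study. A common way to use them is to impose moment constraints through empirical likelihood (e.g., Qin 2000; Chatterjee et al. 2016). Zhang et al. (2020) allowed for sampling error in the published coefficients, and Zhai and Han (2022) allowed for differences between populations. The doubly penalized constrained maximum likelihood (dPCML) method of Zhai and Han (2024), hereafter ZH, allows for both. Its main guarantee is the oracle property in their Theorems 3 and 4: the compatible coefficients are selected, and the estimator has the normal limit it would have if they were known. Hu et al. (2022) proved an oracle property for a different estimator, built from influence functions.

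Constrained likelihood estimators are usually analyzed through a Lagrange multiplier. ZH work from a saddle-point representation, as in Newey and Smith (2004), and establish in turn consistency, rates for the estimator and the multiplier, selection consistency and normality. (This description rests on their article; its supplement was not available to us.) Dai and Shao (2026) treat a related estimator by including the multiplier among the parameters. The most direct general argument we know for a product of parametric and empirical likelihoods is that of Hjort et al. (2018), which builds on Hjort et al. (2009) and has no penalty. It bounds the multiplier, proves weak convergence of the local criterion, and treats consistency separately through a population dual problem.

In this article, we replace the multiplier analysis by one deterministic lemma. The negative empirical log-likelihood ratio grows at least linearly in the sample moment everywhere, and it is nearly quadratic when that moment is small. Linear growth is enough, because the adaptive Lasso can lower the criterion only with a slope that tends to zero. One comparison with the true parameter therefore gives both consistency and the $\sqrt n$ rate. One partial derivative gives selection consistency, and one comparison with a least squares solution gives normality.

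The individual devices have precedents. Bounding the criterion from below with a trial multiplier in the direction of the sample moment appears in Newey and Smith (2004) and Guggenberger and Smith (2005). Our upper bound uses the Euclidean likelihood weights of Owen (1991), which Namkoong (2026) also uses for a local quadratic approximation. The selection step follows Zou (2006) and Liao (2013), and the last comparison follows Pakes and Pollard (1989). Our contribution is to reduce the dPCML theory to these elementary steps.

## 2. Method

### 2.1. Notation and setup

The internal data $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, are independent and identically distributed, with conditional density $f(Y|X,Z;\beta_0)$. Write $f_i(\beta)=f(Y_i|X_i,Z_i;\beta)$ and $s(\beta)=\partial\log f(Y|X,Z;\beta)/\partial\beta$.

There are $K$ external studies, independent of each other and of the internal data. Study $k$ has size $N_k$ and uses an estimating function $h_{(k)}(Y,X_{(k)};\alpha_{(k)},\theta_{(k)})$ of the same dimension as its parameter, where $X_{(k)}$ is a function of $X$. It reports an estimate $\tilde\theta^E_{(k)}$ with estimated covariance $\tilde\Sigma^E_{(k)}/N_k$. Dropping the index $k$ means stacking over studies. Put $\eta=(\alpha,\theta)$, $\mu=(\beta,\eta)$ and
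$$
g_{(k)}(X,Z;\mu)=\int h_{(k)}(Y,X_{(k)};\alpha_{(k)},\theta_{(k)})\,f(Y|X,Z;\beta)\,dY .
$$
Let $g_i(\mu)=g(X_i,Z_i;\mu)$ and $\bar g(\mu)=n^{-1}\sum_i g_i(\mu)$.

The value of $\mu$ in the internal population is $\mu_0=(\beta_0,\alpha^{I*},\theta^{I*})$, and the external value of $\theta$ is $\theta^{E*}$. The difference $\gamma^*=\theta^{I*}-\theta^{E*}$ has the preliminary estimate $\tilde\gamma=\tilde\theta^I-\tilde\theta^E$, where $\tilde\theta^I$ comes from fitting the external models to the internal data. Let $\mathcal K_{=0}$ and $\mathcal K_{\ne0}$ index the zero and nonzero components of $\gamma^*$. We order the components of $\theta$ and $\gamma$, and the corresponding matrices, so that $\mathcal K_{\neq0}$ comes first. Write
$$
\nu=(\mu,\gamma_{\ne0}),\qquad \tau=(\mu,\gamma)=(\nu,\gamma_{=0}),\qquad \tau_0=(\mu_0,\gamma^*)=(\nu_0,0).
$$

Throughout we use the sampling framework of ZH (their Sections 2.1–2.3 and 3.2):
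$$
\begin{gathered}
N_k/n\to c_k\in(0,\infty),\qquad \sqrt{N_k}\,(\tilde\theta^E_{(k)}-\theta^{E*}_{(k)})\xrightarrow{d}\mathcal N(0,\Sigma^E_{(k)}),\qquad \tilde\Sigma^E_{(k)}\xrightarrow{p}\Sigma^E_{(k)}>0,\\
\tilde\gamma\xrightarrow{p}\gamma^*,\qquad \tilde\gamma_j=O_p(n^{-1/2})\ \text{ for } j\in\mathcal K_{=0}.
\end{gathered}
\tag{1}
$$
Thus $V_n=\operatorname{diag}\{(N_k/n)(\tilde\Sigma^E_{(k)})^{-1}\}$ converges in probability to $V^E=\operatorname{diag}\{c_k(\Sigma^E_{(k)})^{-1}\}$.

We write $\|x\|_V^2=x^\top Vx$. For random $a_n$, the symbols $O_p(a_n)$ and $o_p(a_n)$ mean $a_nO_p(1)$ and $a_no_p(1)$. In asymptotic arguments we discard events whose probability tends to zero.

### 2.2. The dPCML criterion and two bounds

Profiling out the probability weights in the dPCML problem (equation (3) of ZH) leaves the term
$$
L(\mu)=\inf\Big\{-\sum_i\log(np_i):\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_ig_i(\mu)=0\Big\},
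$$
with $\inf\emptyset=\infty$. After a change of sign and the addition of a constant, the criterion is
$$
Q(\tau)=D(\beta)+L(\mu)+\frac n2\|\theta-\gamma-\tilde\theta^E\|_{V_n}^2+\sqrt n\sum_j\kappa_j\big(|\gamma_j|-|\gamma_j^*|\big),
\tag{2}
$$
where
$$
D(\beta)=\sum_i\log\frac{f_i(\beta_0)}{f_i(\beta)},\qquad \kappa_j=\frac{\sqrt n\,\lambda_n}{|\tilde\gamma_j|^w}.
$$
Here $\lambda_n>0$ is the tuning parameter, $w>0$ is fixed, and $\infty\cdot0=0$. The dPCML estimator $\hat\tau$ is any global minimizer of $Q$. As in ZH, we take its existence and measurability for granted.

The following lemma contains all that the main proof needs about $L$. It holds for every data set and every $\mu$, which we suppress.

**Lemma 1.** *We have $L\ge0$, and the following bounds hold.*

*(i) If $t>0$ and $t\ge2\max_i\|g_i\|$, then $\|\sum_ig_i\|\le tL+t^{-1}\sum_i\|g_i\|^2$.*

*(ii) Suppose $M=\sum_ig_ig_i^\top$ is invertible. Put $e_i=g_i^\top M^{-1}\sum_lg_l$ and $T=\|\sum_ig_i\|^2_{M^{-1}}$. If $\delta=\max_i|e_i|\le1/2$, then $|L-T/2|\le\delta T$.*

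### 2.3. Asymptotic properties

The first assumption concerns identification and moments.

**Assumption 1.**

*(i) The parameter space is a product of compact sets for $\beta,\alpha,\theta,\gamma$.*

*(ii) $\beta_0$ is the only maximizer of $\mathbb E\log f(Y|X,Z;\beta)$, and $(\alpha^{I*},\theta^{I*})$ is the only zero of $\eta\mapsto\mathbb E\,g(X,Z;\beta_0,\eta)$.*

*(iii) At each parameter value, $\log f$ and $g$ are almost surely continuous.*

*(iv) The envelope $b_i=\sup_\mu\|g_i(\mu)\|$ has $\mathbb Eb_1^2<\infty$, and $\Omega=\mathbb E[g_1(\mu_0)g_1(\mu_0)^\top]$ is nonsingular.*

*(v) $\sup_\beta n^{-1}\sum_i\{\log f_i(\beta)-\mathbb E\log f_i(\beta)\}=o_p(1)$.*

The other two concern local smoothness and tuning.

**Assumption 2.**

*(i) $\tau_0$ is an interior point of the parameter space.*

*(ii) On a neighborhood of $\mu_0$, almost surely, $g$ is once and $\log f$ is twice continuously differentiable, with $\|\partial g/\partial\mu\|$ and $\|\partial s/\partial\beta\|$ bounded by an integrable random variable $m$.*

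*(iii) $H=-\mathbb E[\partial s(\beta_0)/\partial\beta]$ is nonsingular, and so is the $\eta$-block of $G_\mu=\mathbb E[\partial g_1(\mu_0)/\partial\mu]$.*

**Assumption 3.** *In probability, $n^{1/2}\lambda_n\to0$ and $n^{(1+w)/2}\lambda_n\to\infty$.*

These conditions follow from Assumptions 1–3 of ZH. Their moment of order $a>2$ is lowered to order two, their 1(viii) is weakened to a law of large numbers, and their 1(ix) is dropped.

**Theorem 1** ($\sqrt n$-Consistency). *Under (1) and Assumptions 1–3, $\hat\tau-\tau_0=O_p(n^{-1/2})$.*

**Theorem 2** (Selection Consistency). *Under (1) and Assumptions 1–3, $P(\{j:\hat\gamma_j=0\}=\mathcal K_{=0})\to1$.*

To state the limit law, let $S_0=\mathbb E[s(\beta_0)s(\beta_0)^\top]$, and let $A$ be the matrix of the map $(\theta_{\ne0},\theta_{=0},\gamma_{\ne0})\mapsto(\theta_{\ne0}-\gamma_{\ne0},\theta_{=0})$. Define
$$
J(S)=\begin{bmatrix}S&0\\0&0\end{bmatrix}+\begin{bmatrix}0&0\\0&A^\top V^EA\end{bmatrix}+\begin{bmatrix}G_\mu^\top\Omega^{-1}G_\mu&0\\0&0\end{bmatrix}.
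$$
The three nonzero blocks act on $\beta$, on $(\theta,\gamma_{\ne0})$ and on $\mu$, respectively.

**Theorem 3** (Asymptotic Normality). *Under (1) and Assumptions 1–3, $J(H)$ is positive definite and*
$$
\sqrt n(\hat\nu-\nu_0)\xrightarrow{d}\mathcal N\big(0,\ J(H)^{-1}J(S_0)J(H)^{-1}\big).
$$
*The covariance equals $J(S_0)^{-1}$ if and only if the information equality $H=S_0$ holds.*

The matrix $J(S_0)^{-1}$ is the covariance in Theorem 4 of ZH. The information equality is the usual property of a regular, correctly specified model. ZH do not list it, but Theorem 3 shows that their formula requires it, so no case in which their conclusion holds is lost.

The equality can fail in irregular models. For example, let $X$ be bounded, nondegenerate and independent of $Y$, and let $h=Y+X-\theta$. Take $P(Y=0)=\beta^2$ and $P(Y=\pm1)=(1-\beta^2)(1\pm\beta)/2$, with $|\beta|\le1/2$ and $\beta_0=0$. The smoothness conditions hold almost surely, yet $S_0=1$ and $H=3$.

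The efficiency statements of ZH follow.

**Corollary 1.** *Assume (1) and Assumptions 1–3.*

*(i) If $H=S_0$, the asymptotic covariance of $\hat\beta$ is at most $S_0^{-1}$, that of the internal maximum likelihood estimator.*

*(ii) The oracle estimator, which fixes $\gamma_{=0}=0$ and omits the Lasso penalty, differs from $\hat\tau$ by $o_p(n^{-1/2})$.*

For completeness we also recover their Theorem 2(iii) and Theorem 1. Neither is used to prove the results above.

**Proposition 1.** *Assume (1) and Assumption 1.*

*(i) Under Assumptions 2 and 3, a maximizer of $\rho\mapsto\sum_i\log\{1-\rho^\top g_i(\hat\mu)\}$ exists with probability tending to one and is $O_p(n^{-1/2})$.*

*(ii) Suppose instead that $\mathbb Eb_1^a<\infty$ and $\lambda_n=O_p(n^{-\xi})$, where $a>2$ and $1/a<\xi<1/2$, and that the average in Assumption 1(v) is $O_p(n^{-1/2})$ uniformly in $\beta$. Then $\hat\tau\xrightarrow{p}\tau_0$.*

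## 3. Proofs

### 3.1. Proof of Lemma 1

The logarithmic series gives
$$
|\log(1+x)-x+x^2/2|\le|x|^3\qquad\text{for }|x|\le1/2.
\tag{3}
$$
Let $p$ be feasible, and let $\rho$ be any vector with all $1+\rho^\top g_i>0$. The numbers $np_i(1+\rho^\top g_i)$ have average one, so their product is at most one. Hence
$$
L\ge\sum_i\log(1+\rho^\top g_i).
\tag{4}
$$
Taking $\rho=0$ gives $L\ge0$.

(i) Take $\rho$ of length $1/t$ in the direction of $\sum_ig_i$. By (3), $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. So (4) gives $L\ge t^{-1}\|\sum_ig_i\|-t^{-2}\sum_i\|g_i\|^2$.

(ii) The $e_i$ are the fitted values from regressing the constant $1$ on $g_i$. Thus $\sum_i(1-e_i)g_i=0$ and $\sum_ie_i=\sum_ie_i^2=T$, and the weights $p_i=(1-e_i)/(n-T)$ are feasible. Using (4) on the left, and these weights with $n\log(1-T/n)\le-T$ on the right, we get
$$
\sum_i\log(1+e_i)\ \le\ L\ \le\ -\sum_i\log(1-e_i)-T .
$$
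By (3), both ends are within $\delta T$ of $T/2$. ∎

### 3.2. Standard expansions

We need two classical facts about the parametric likelihood. We prove them to show that they require no further conditions.

**Lemma 2.** *(i) Under Assumption 1, any random sequence with $D(\beta_n)\le o_p(n)$ satisfies $\beta_n\xrightarrow{p}\beta_0$.*

*(ii) Under Assumption 2, $\mathbb E[s(\beta_0)|X,Z]=0$, $S_0$ is finite and $H$ is positive definite.*

*Proof.* The ratio $r_\beta=f(Y|X,Z;\beta)/f(Y|X,Z;\beta_0)$ has $\mathbb E[r_\beta|X,Z]\le1$. Let $\Delta(\beta)=-\mathbb E\log r_\beta$.

(i) Since $\mathbb Er_\beta\le1$, the positive parts of $\log r_\beta$ are uniformly integrable, so $\Delta$ is lower semicontinuous by Fatou's lemma. By Assumption 1(i)–(ii), it is bounded away from zero outside any neighborhood of $\beta_0$. Assumption 1(v) and the law of large numbers at $\beta_0$ give $\Delta(\beta_n)\le D(\beta_n)/n+o_p(1)$, which proves the claim.

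(ii) For $\beta=\beta_0+t$ with $t$ small,
$$
t^\top s(\beta_0)-m\|t\|^2/2\le\log r_\beta\le r_\beta-1 .
$$
Using both $t$ and $-t$ shows that $s(\beta_0)$ is integrable. Taking conditional expectations and letting $t\to0$ along each half-axis shows that its conditional mean is zero. The inequality $(\sqrt r-1)^2\le r-1-\log r$ and dominated convergence now give
$$
\mathbb E(\sqrt{r_\beta}-1)^2\le\Delta(\beta)=t^\top Ht/2+o(\|t\|^2).
$$
So the nonsingular matrix $H$ is positive definite, and $S_0$ is finite by Fatou's lemma. ∎

We also use the uniform law of large numbers (Newey and McFadden 1994, Lemma 2.4). It concerns a function of one observation and a parameter in a compact set, almost surely continuous at each parameter value and with an integrable envelope. Its mean is then continuous, and its sample mean converges to that mean uniformly in probability. This applies to $g$ and $gg^\top$ on the whole parameter space, and to $\partial g/\partial\mu$ and $\partial s/\partial\beta$ near $\mu_0$. Moreover, $\max_ib_i=o_p(\sqrt n)$, because $\mathbb Eb_1^2<\infty$ implies $nP(b_1>\epsilon\sqrt n)\to0$ for each $\epsilon>0$.

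Let $W=\operatorname{diag}(H,\Omega^{-1},V^E)$, and let $z$ stack the vectors
$$
z_1=-H^{-1}n^{-1/2}\sum_is_i(\beta_0),\qquad z_2=\sqrt n\,\bar g(\mu_0),\qquad z_3=\sqrt n(\theta^{E*}-\tilde\theta^E).
$$
Since $g$ depends on the data only through $(X,Z)$, Lemma 2(ii) shows that $z_1$ and $z_2$ are uncorrelated. The pair is independent of $z_3$. By the central limit theorem and (1),
$$
Wz\xrightarrow{d}\mathcal N(0,W_0),\qquad W_0=\operatorname{diag}(S_0,\Omega^{-1},V^E).
\tag{5}
$$
By (1) and Assumption 3,
$$
\kappa_j\xrightarrow{p}0\quad(j\in\mathcal K_{\ne0}),\qquad \kappa_j=\frac{n^{(1+w)/2}\lambda_n}{|\sqrt n\,\tilde\gamma_j|^w}\xrightarrow{p}\infty\quad(j\in\mathcal K_{=0}).
\tag{6}
$$

For a random sequence of parameter values $\tau$, put $u=\sqrt n(\tau-\tau_0)$, with subvectors $u_\beta$, $u_\mu$ and so on. Taylor's formula and the uniform law give the first two of the following relations, and the third is an identity:
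$$
D(\beta)=\tfrac12\|z_1+u_\beta\|_H^2-\tfrac12\|z_1\|_H^2+o_p(\|u_\beta\|^2)\qquad\text{if }\beta\xrightarrow{p}\beta_0,
\tag{7}
$$
$$
\sqrt n\,\bar g(\mu)=z_2+G_\mu u_\mu+o_p(\|u_\mu\|)\qquad\text{if }\mu\xrightarrow{p}\mu_0,
\tag{8}
$$
$$
\sqrt n(\theta-\gamma-\tilde\theta^E)=z_3+u_\theta-u_\gamma .
\tag{9}
$$
Collect their linear parts in the map
$$
Bu=(u_\beta,\ G_\mu u_\mu,\ u_\theta-u_\gamma).
$$
This map is injective: $Bu=0$ forces $u_\beta=0$, then $u_\eta=0$ by Assumption 2(iii), and then $u_\gamma=0$.

Now suppose that $u=O_p(1)$ and $\gamma_{=0}=0$. In Lemma 1(ii) we have $M/n\xrightarrow{p}\Omega$ and, by (8), $\delta\le\max_ib_i\cdot O_p(n^{-1/2})=o_p(1)$. Hence $L(\mu)=\frac12\|z_2+G_\mu u_\mu\|^2_{\Omega^{-1}}+o_p(1)$. The last term of (2) is $o_p(1)$ by (6). With (7) and (9), we obtain for every such sequence
$$
Q(\tau)=\tfrac12\|z+Bu\|_W^2-\tfrac12\|z_1\|_H^2+o_p(1).
\tag{10}
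$$

### 3.3. Proofs of Theorems 1–3

*Proof of Theorem 1.* Let $\hat u=\sqrt n(\hat\tau-\tau_0)$. At $\hat\tau$, the last term of (2) is at least $-\|\hat u\|\sum_{j\in\mathcal K_{\ne0}}\kappa_j$. So $Q(\hat\tau)\le Q(\tau_0)$ gives
$$
D(\hat\beta)+L(\hat\mu)+\tfrac12\|z_3+\hat u_\theta-\hat u_\gamma\|^2_{V_n}\ \le\ R:=1+|Q(\tau_0)|+\|\hat u\|\sum_{j\in\mathcal K_{\ne0}}\kappa_j .
\tag{11}
$$
By (10) and (6), $R=O_p(1)+o_p(\|\hat u\|)$. By compactness, $R=o_p(\sqrt n)$.

The second and third terms of (11) are nonnegative, so $\hat\beta\xrightarrow{p}\beta_0$ by Lemma 2(i). Then (7) gives $D(\hat\beta)\ge c\|\hat u_\beta\|^2-O_p(1)$ for a constant $c>0$. Substituting this in (11) and using $R\ge1$, we find that
$$
\hat u_\beta=O_p(R),\qquad L(\hat\mu)=O_p(R),\qquad \hat u_\theta-\hat u_\gamma=O_p(R).
$$
Lemma 1(i) with $t=\sqrt n$ now yields
$$
\sqrt n\,\|\bar g(\hat\mu)\|\le L(\hat\mu)+n^{-1}\sum_ib_i^2=O_p(R).
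\tag{12}
$$
In particular $\bar g(\hat\mu)=o_p(1)$. By the uniform law, the continuous function $\|\beta-\beta_0\|+\|\mathbb Eg_1(\mu)\|$ is therefore $o_p(1)$ at $\hat\mu$. Its only zero on the compact parameter space is $\mu_0$, so $\hat\mu\xrightarrow{p}\mu_0$.

Then (8) and (12) give $G_\mu\hat u_\mu=O_p(R)+o_p(\|\hat u\|)$. Combining the bounds on the three blocks,
$$
B\hat u=O_p(1)+o_p(\|\hat u\|).
$$
Since $B$ is injective, $\hat u=O_p(1)$. ∎

*Proof of Theorem 2.* By Theorem 1, with probability tending to one $\hat\tau$ is interior and $\hat\gamma_j\ne0$ for all $j\in\mathcal K_{\ne0}$. Let $j\in\mathcal K_{=0}$. Neither $D$ nor $L$ involves $\gamma$. So if $\hat\gamma_j\ne0$, the derivative of (2) in $\gamma_j$ exists and vanishes at $\hat\tau$, which gives
$$
\kappa_j=\big|[V_n(z_3+\hat u_\theta-\hat u_\gamma)]_j\big| .
$$
The right side is $O_p(1)$, while $\kappa_j\xrightarrow{p}\infty$. Hence $P(\hat\gamma_j\ne0)\to0$. ∎

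*Proof of Theorem 3.* Let $B_1$ consist of the columns of $B$ that correspond to $\nu$. Then $B_1^\top WB_1=J(H)$ and $B_1^\top W_0B_1=J(S_0)$. The first matrix is positive definite because $B$ is injective. The function $v\mapsto\|z+B_1v\|_W^2$ is minimized at
$$
v^\circ=-J(H)^{-1}B_1^\top Wz=O_p(1).
$$
The point $\tau^\circ=(\nu_0+v^\circ/\sqrt n,\,0)$ lies in the parameter space with probability tending to one, and (10) applies to it. By Theorems 1 and 2, (10) also applies to $\hat\tau$. With $\hat v=\sqrt n(\hat\nu-\nu_0)$, Pythagoras' theorem gives
$$
0\ \ge\ Q(\hat\tau)-Q(\tau^\circ)=\tfrac12\|\hat v-v^\circ\|^2_{J(H)}+o_p(1).
$$
Therefore
$$
\sqrt n(\hat\nu-\nu_0)=-J(H)^{-1}B_1^\top Wz+o_p(1),
\tag{13}
$$
and (5) gives the stated limit.

If $H=S_0$, the covariance is $J(S_0)^{-1}$. Conversely, if it is $J(S_0)^{-1}$, then $J(H)^{-1}J(S_0)$ has square $I$. This matrix is similar to a positive semidefinite one, so it equals $I$, and $H=S_0$. ∎

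### 3.4. Proofs of the remaining statements

*Proof of Corollary 1.* (i) The inverse of the $\beta$-block of $J(S_0)^{-1}$ is a Schur complement. Its quadratic form at $x$ is $\min\{v^\top J(S_0)v:v_\beta=x\}$, which is at least $x^\top S_0x$.

(ii) The oracle estimator minimizes (2) with $\kappa_j=0$ on $\mathcal K_{\ne0}$ and $\kappa_j=\infty$ on $\mathcal K_{=0}$. The proofs used the nonnegative weights $\kappa_j$ only through (6), so this estimator also satisfies (13). ∎

*Proof of Proposition 1.* (i) At $\hat\mu$ we have $\sum_ig_i=O_p(\sqrt n)$ and $M/n\xrightarrow{p}\Omega$. Let $\sigma$ be the least eigenvalue of $M$, and put $\epsilon=(1+4\|\sum_ig_i\|)/\sigma=O_p(n^{-1/2})$. With probability tending to one, $\epsilon\max_ib_i\le1/4$. Then (3) gives, for $\|\rho\|=\epsilon$,
$$
\sum_i\log(1-\rho^\top g_i)\le\epsilon\Big\|\sum_ig_i\Big\|-\frac{\sigma\epsilon^2}4<0 .
$$
The function is concave and vanishes at $\rho=0$. So its maximum is attained, and only inside this sphere.

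(ii) Lemma 1(ii) gives $Q(\tau_0)=O_p(1)$ without any differentiability. The last term of (2) is at least $-O_p(n^{1-\xi})$, and $\inf_\beta D(\beta)\ge-O_p(\sqrt n)$. Hence each of the first three terms of $Q(\hat\tau)$ is $O_p(n^{1-\xi})$. Lemma 2(i) gives $\hat\beta\xrightarrow{p}\beta_0$.

Since $\max_ib_i=o_p(n^{1/a})$, Lemma 1(i) with $t=n^{1/a}$ gives $\bar g(\hat\mu)=O_p(n^{1/a-\xi}+n^{-1/a})=o_p(1)$. As after (12), $\hat\mu\xrightarrow{p}\mu_0$. The bound on the quadratic term then gives $\hat\gamma\xrightarrow{p}\gamma^*$. ∎

## 4. Discussion

We derived the oracle property of the dPCML estimator from Lemma 1, Taylor's formula and classical limit theorems. The function $L$ was never differentiated. No separate convex hull argument was needed, because the explicit weights that bound $L$ also show that the constraints can be met. The three summands of the covariance formula arise as the three blocks of one weighted least squares problem.

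The proof also covers external studies that report only standard errors or sample sizes, a case for which ZH do not give the limit law. Suppose $V_n$ is replaced by a working matrix with a positive definite limit $V$ in probability, the other conditions being unchanged. Put $W=\operatorname{diag}(H,\Omega^{-1},V)$ and $J=B_1^\top WB_1$. Then (5) holds with $W_0=\operatorname{diag}\{S_0,\Omega^{-1},V(V^E)^{-1}V\}$, and the argument leading to (13) is unchanged. So Theorems 1 and 2 remain valid, and $\sqrt n(\hat\nu-\nu_0)$ is asymptotically normal with covariance $J^{-1}B_1^\top W_0B_1J^{-1}$.

Like those of ZH, these results concern fixed dimension and fixed $\gamma^*$. They do not cover population differences of order $n^{-1/2}$, for which the dichotomy (6) fails.

## References

[1] Chatterjee, N., Chen, Y.-H., Maas, P. and Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *Journal of the American Statistical Association* **111** 107–117.

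[2] Dai, C.-S. and Shao, J. (2026). Fused multinomial logistic regression utilizing summary-level external machine-learning information. arXiv:2604.03939.

[3] Guggenberger, P. and Smith, R. J. (2005). Generalized empirical likelihood estimators and tests under partial, weak, and strong identification. *Econometric Theory* **21** 667–709.

[4] Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *The Annals of Statistics* **37** 1079–1111.

[5] Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2018). Hybrid combinations of parametric and empirical likelihoods. *Statistica Sinica* **28** 2389–2407. arXiv:2602.18651.

[6] Hu, W., Wang, R., Li, W. and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

[7] Liao, Z. (2013). Adaptive GMM shrinkage estimation with consistent moment selection. *Econometric Theory* **29** 857–904.

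[8] Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

[9] Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics* **4** 2111–2245. Elsevier, Amsterdam.

[10] Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72** 219–255.

[11] Owen, A. B. (1991). Empirical likelihood for linear models. *The Annals of Statistics* **19** 1725–1747.

[12] Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* **57** 1027–1057.

[13] Qin, J. (2000). Combining parametric and empirical likelihoods. *Biometrika* **87** 484–490.

[14] Zhai, Y. and Han, P. (2022). Data integration with oracle use of external information from heterogeneous populations. *Journal of Computational and Graphical Statistics* **31** 1001–1012.

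[15] Zhai, Y. and Han, P. (2024). Integrating external summary information under population heterogeneity and information uncertainty. *Electronic Journal of Statistics* **18** 5304–5329.

[16] Zhang, H., Deng, L., Schiffman, M., Qin, J. and Yu, K. (2020). Generalized integration model for improved statistical inference by leveraging external summary data. *Biometrika* **107** 689–703.

[17] Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101** 1418–1429.
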